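# Ghost kinks: optimal change-point estimation in a derivative when the higher derivatives also jump

Claude

*Autonomous unpublished manuscript*

## Abstract

A function observed in Gaussian white noise has one interior kink, of size $a$ and known sign, and a bounded derivative of order $s$ on either side. Zero-crossing methods locate a fixed kink at the rate $n^{-s/(2s+1)}$ provided the derivatives of orders $2,\dots,s-1$ match there. We ask what happens when they do not. The two branches can then meet again and produce a *ghost* of the kink. We determine the minimax accuracy, at a fixed confidence level, for all sizes above a multiple of $n^{-(s-1)/(2s+1)}\sqrt{\log n}$.

Let $s\ge4$. Under a fixed positive bound on the higher jumps, the rate is discontinuous in $a$. It passes from $a^{-1}n^{-s/(2s+1)}$ to $(na^2)^{-1/3}$ at $a\asymp n^{-2/7}$, where we find the exact limiting minimax probability of error. With no bound on the higher jumps, the rate for fixed $a$ is only $n^{-1/3}$, and $\lfloor s/2\rfloor$ guesses are necessary and sufficient to recover $n^{-s/(2s+1)}$. For a jump in the derivative of order $\alpha$ the rate is a staircase with up to $\lceil\alpha/2\rceil$ discontinuities, or up to $\alpha$ if the sign is unknown.

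# 1 Introduction

## 1.1 Aims and motivations

At a kink, a regression function leaves one smooth branch for another. There is usually no reason for the two branches to have equal curvature at that point. Accordingly, Cheng and Raimondo (2008) ([CR] in the sequel) define their class $\mathcal F_s(a)$ by separate Taylor expansions on the left and on the right, and state the rate $n^{-s/(2s+1)}$ for it. Wishart and Kulik (2010) observed that the proof needs the higher derivatives to match, and added this hypothesis. Goldenshluger, Tsybakov and Zeevi (2006) ([GTZ]) impose it too. They remark in their Section 2 that one-sided smoothness does not improve on the Lipschitz case, which for kinks would mean the rate $n^{-2/5}$ for every $s$.

We ask what it costs to let the higher derivatives jump. Neither of these two rates is the general answer. A kink can be located accurately because the branches, extrapolated from a distance, must cross there. If they cross twice, extrapolation cannot tell at which crossing the function switched. Only the observations between the crossings can do that.

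## 1.2 Model and assumptions

The data are
$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in[0,1],\qquad \varepsilon=\sigma n^{-1/2},\tag{1}$$
with $W$ a standard Wiener process. Fix integers $1\le\alpha<s$, and let $a>0$, $L\ge0$ and $M\in[0,\infty]$. The *signed class* consists of the functions
$$f(x)=g(x)+D(x)\mathbf 1\{x\ge\theta\},\qquad \theta\in[1/4,3/4],\tag{2}$$
where $g^{(s-1)}$ is $L$-Lipschitz and $D$ is a polynomial of degree less than $s$ with
$$D^{(j)}(\theta)=0\ \ (j<\alpha),\qquad D^{(\alpha)}(\theta)\ge a,\qquad |D^{(j)}(\theta)|\le M\ \ (\alpha<j<s).\tag{3}$$
In the *unsigned class* the middle condition is $|D^{(\alpha)}(\theta)|\ge a$.

Any function with $|f^{(s)}|\le L$ on both sides of $\theta$ has the form (2), and $D^{(j)}(\theta)$ is the jump of $f^{(j)}$. Thus $M=0$ is the matching hypothesis. Apart from the restriction on $\theta$, the class of [CR] corresponds to the signed class with $\alpha=1$, $M=\infty$ and $D'(\theta)=a$.

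We allow $k\ge1$ guesses, ordinary estimation being the case $k=1$. For a fixed error probability $\beta$, the minimax accuracy is
$$\Delta_k=\inf\Big\{u:\ \text{some }\tilde\theta_1,\dots,\tilde\theta_k\text{ satisfy }\sup_fP_f\big(\min_i|\tilde\theta_i-\theta|>u\big)\le\beta\Big\}.\tag{4}$$

## 1.3 Results and contribution

Define a bandwidth $h$, an extrapolation error $b$ and a noise-to-signal ratio $\rho$ by
$$h=\min\{(\varepsilon/L)^{2/(2s+1)},\,1/20\},\qquad b=\varepsilon h^{-1/2},\qquad \rho=\frac{b}{ah^\alpha}.$$
Then $Lh^s\le b$, with equality if $h<1/20$. For $\rho<1$ there are $\alpha+1$ increasing scales,
$$\delta_r=h\rho^{1/(r+1)}\quad(0\le r<\alpha),\qquad \delta_\alpha=h\rho^{2/(2\alpha+1)}=(\varepsilon/a)^{2/(2\alpha+1)}.$$
The smallest, $\delta_0$, is the rate of [GTZ]. Put $\nu_r=2\lceil r/2\rceil$ for the signed class and $\nu_r=r$ for the unsigned class, and let
$$R_k(M)=\max\big\{\delta_r:\ r=0,\ \text{ or }\ \alpha+k\nu_r<s\ \text{ and }\ M\delta_r^{k\nu_r}\ge a\big\}.\tag{5}$$

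Theorem 1 shows that (5) is the minimax rate, up to constant factors in the rate and in $M$. It assumes that $\rho\sqrt{\log(1/h)}$ is small and $\beta<1/(k+1)$. It covers a single guess for all $\alpha$ and $M$, and any number of guesses when $\alpha=1$ or $M=\infty$. One procedure, which does not use $M$, attains all these rates. Theorem 2 gives the exact error probability at the discontinuity for signed kinks.

## 1.4 Related work

The rate $\delta_0$ for matching derivatives is due to [GTZ]. The compactly supported kernels of [CR] were carried over to random designs and dependent data by Wishart and Kulik (2010). Bengs and Holzmann (2019) derived limit laws and adaptive confidence sets for zero-crossing estimators of any order.

The slow scale $\delta_\alpha$ appears in Raimondo (1998) and, up to logarithms, in the piecewise polynomial theory of Yu, Chatterjee and Xu (2022). Hidalgo, Lee and Seo (2019) and Chen (2021) obtain cube-root rates for kinks when continuity is not imposed. In our lower bounds for kinks, continuity and the size of the kink are both known. Feder (1975) showed that pointwise rates in segmented regression depend on the order of contact of the segments.

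Intersecting separately fitted branches is an old idea; see Hudson (1966) and, in numerical analysis, Harten (1989). Aràndiga, Cohen, Donat and Dyn (2005) used branches that cross twice inside a mesh cell to limit the accuracy of noiseless interpolation. Shen, Han and Han (2022) count degrees of freedom of localised splines to explain a logarithmic transition in the risk of estimating $f$. Our ghosts are relatives of both constructions. To our knowledge, the rate (5), the number of guesses and the limit in Theorem 2 are new.

## 1.5 Paper organisation

Section 2 studies the branches and the points where they nearly meet. Section 3 describes the procedure and states the two theorems. Section 4 makes the rates explicit. Proofs are collected in Section 5.

# 2 Branches and ghosts

## 2.1 Kernel estimation of the branches

Let $I_l=[(l-1)h,lh)$ for $1\le l\le N=\lfloor1/h\rfloor$, and let $I_{l_0}$ be the cell containing $\theta$. Since $h\le1/20$, we have $6\le l_0\le N-3$. Let $\phi_{l,0},\dots,\phi_{l,s-1}$ be the Legendre polynomials orthonormal on $I_l$. The projection kernel estimate
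$$\hat P_l(x)=\sum_{j<s}\phi_{l,j}(x)\int_{I_l}\phi_{l,j}\,dY$$
is a polynomial, which we also evaluate outside $I_l$. Write $\xi_l=(\int_{I_l}\phi_{l,j}\,dW)_{j<s}$ for the associated standard normal vector.

**Proposition 1.** *There is $C_0=C_0(s)$ such that, for $l\ne l_0$, $0\le j<s$ and $x\in[0,1]$ within $3h$ of $I_l$,*
$$\big|(\hat P_l-g-D\,\mathbf 1\{l>l_0\})^{(j)}(x)\big|\le C_0(1+|\xi_l|)\,bh^{-j}.$$

## 2.2 A separation lemma

Fix $\tau>0$. Call $t\in[0,1]$ a *contact point* if
$$|D^{(j)}(t)|\le2\tau bh^{-j}\ \ (j<\alpha),\qquad D^{(\alpha)}(t)\ge a/2,\tag{6}$$
with $|D^{(\alpha)}(t)|$ in the last condition for the unsigned class. The change-point is a contact point. The others are its possible ghosts.

**Lemma 1.** *There is $A_0=A_0(s,\tau)$ with the following property. Let $1\le r\le\alpha$, and let $t_0<\dots<t_k$ be contact points with $t_k-t_0\le3h$ and all gaps at least $A_0\delta_{r-1}$. Then*
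$$\alpha+k\nu_r<s\qquad\text{and}\qquad a\le6M\,(t_k-t_0)^{k\nu_r}.$$
*When $k=1$, the last condition in (6) may, at one of the two points, be weakened to $D^{(\alpha)}>0$ (signed class) or dropped (unsigned class).*

## 2.3 General order ghost formula

The following polynomials show that the degree in Lemma 1 is sharp. For $0\le r\le\alpha$ let
$$w(y)=c_w\prod_{i=0}^k(y-i)^r\prod_{i=1}^k\big(y-i+\tfrac12\big)^{\nu_r-r},\tag{7}$$
where $c_w>0$ is chosen so that $\min_{0\le i\le k}|w^{(r)}(i)|=1$. The degree is $r+k\nu_r$, and $0,\dots,k$ are zeros of order $r$.

In the signed case every $w^{(r)}(i)$ is positive. This is clear for even $r$, and for odd $r$ each of the two products contributes the sign $(-1)^{k-i}$. If $k=1$ or $r=0$, then $|w^{(r)}(i)|=1$ for all $i$. In the signed case with $r=1$ we replace (7) by the Hermite polynomial of degree at most $2k+1$ with $w(i)=0$ and $w'(i)=1$ for all $i$.

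**Example 1.** Take $w(y)=y(1-y)(1-2y)$ and $Q(x)=ad\,w((x-\frac12)/d)$. The two functions
$$f_0=Q\,\mathbf 1\{x\ge\tfrac12\},\qquad f_1=Q\,\mathbf 1\{x\ge\tfrac12+d\}$$
are continuous, and each has a single kink of size exactly $a$. Their second derivatives jump by $\mp6a/d$ and their third derivatives by $12a/d^2$. They agree outside $[\frac12,\frac12+d]$, and
$$\|f_0-f_1\|_2^2=a^2d^3/210.\tag{8}$$

# 3 Localisation and estimation

The procedure uses two constants $\tau$ and $K$. They are chosen in Section 5 and depend only on $s$ and $\beta$.

**(a) Localisation step.** Let $\hat l$ maximise $T_l=\sup_{I_l}|\hat P_{l+1}-\hat P_{l-1}|$ over $3\le l\le N-2$. Let $J$ be the closure of $I_{\hat l-1}\cup I_{\hat l}\cup I_{\hat l+1}$, and put
$$\hat D=\hat P_{\hat l+2}-\hat P_{\hat l-2},\qquad \bar P=\tfrac12(\hat P_{\hat l+2}+\hat P_{\hat l-2}).$$

**(b) Search for all crossings.** Let
$$\hat S=\big\{t\in J:\ |\hat D^{(j)}(t)|\le\tau bh^{-j}\ (j<\alpha),\ \ \hat D^{(\alpha)}(t)\ge a-\tau bh^{-\alpha}\big\},\tag{9}$$
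with $|\hat D^{(\alpha)}(t)|$ in the last condition for the unsigned class.

**(c) Comparison of the crossings.** Up to a constant and a factor $\varepsilon^2$, the negative log-likelihood of switching between the fitted branches at $t$ is
$$U(t)=\int_{\min J}^t\hat D(x)\{dY(x)-\bar P(x)\,dx\}.$$
The integral is defined pathwise, by parts. Set
$$\hat\theta=\arg\min_{\hat S}U,\qquad \hat\Theta=\{t\in\hat S:\ U(t)\le U(\hat\theta)+K\varepsilon^2\}.$$
If $\hat S$ is empty, take $\hat\theta=1/2$ and $\hat\Theta=\{1/2\}$. To obtain $k$ guesses, cover $\hat\Theta$ from the left by $k$ closed intervals of the smallest possible common length and report their midpoints.

**Theorem 1.** *Let $1\le\alpha<s$, $k\ge1$ and $0<\beta<1/(k+1)$. There are $c,C>0$, depending only on $s,k,\beta$, such that the following holds for both classes and for all $\varepsilon,a,L,M$ with*
$$\rho\sqrt{\log(1/h)}\le c.\tag{10}$$

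*(i) $\Delta_k\ge c\,R_k(cM)$. If $k=1$, or if $\alpha=1$ and the class is signed, this remains true on the subclass where $|D^{(\alpha)}(\theta)|=a$.*

*(ii) Suppose that $k=1$, or $\alpha=1$, or $M=\infty$. For every $f$ in the class, with probability at least $1-\beta$, the set $\hat\Theta$ contains $\theta$ and can be covered by $k$ intervals of length $C\,R_k(CM)$. Hence $\Delta_k\le C\,R_k(CM)$.*

Since $R_k$ is discontinuous, Theorem 1 places each transition only up to a constant factor. For signed kinks we can resolve the transition exactly. Let $\Phi$ denote the standard normal distribution function.

**Theorem 2.** *Consider the signed class with $\alpha=1$ and $s\ge4$. Let $a,L,M$ depend on $n$ in such a way that $\rho\sqrt{\log(1/h)}\to0$ and*
$$\frac{a^2}{210\,\varepsilon^2}\Big(\frac{12a}{M}\Big)^{3/2}\longrightarrow\lambda\in(0,\infty).$$
*If $u_n/\delta_0\to\infty$ and $u_n/\delta_1\to0$, then*
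$$\inf_{\tilde\theta}\sup_fP_f\big(|\tilde\theta-\theta|>u_n\big)\longrightarrow\Phi\big(-\sqrt\lambda/2\big).$$
*The limit is the same on the subclass where $D'(\theta)=a$.*

**Remark 1.** *Unknown jump size.* For $k=1$ the procedure need not use $a$. Replace the last condition in (9) by $\hat D^{(\alpha)}(t)\ge2\tau bh^{-\alpha}$ for the signed class, and drop it for the unsigned class. Part (ii) of Theorem 1 still holds, as shown at the end of its proof.

**Remark 2.** *Disconnected confidence sets.* Let $\beta$ be small, and apply part (ii) with $M=\infty$ and $k=\lceil(s-\alpha)/\nu_1\rceil$. With probability at least $1-\beta$, the set $\hat\Theta$ covers $\theta$ and has Lebesgue measure $O(\delta_0)$, whatever the higher jumps. By part (i), an *interval* with such a guarantee needs length at least of order $R_1(cM)$. This can be larger by a power of $n$.

# 4 Explicit rates

In this section $\sigma$, $L>0$ and $\beta<1/(k+1)$ are fixed. Then $h\asymp n^{-1/(2s+1)}$, and (10) asks that $a$ exceed a multiple of $n^{-(s-\alpha)/(2s+1)}\sqrt{\log n}$.

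## 4.1 Kinks

For $\alpha=1$ we have $\delta_0\asymp a^{-1}n^{-s/(2s+1)}$ and $\delta_1\asymp(na^2)^{-1/3}$. Substituting in (5) gives the following.

**Corollary 1.** *Consider signed kinks, of size either at least $a$ or exactly $a$.*

*(i) If $a$ is fixed and $M=\infty$, then $\Delta_k\asymp n^{-s/(2s+1)}$ for $k\ge\lfloor s/2\rfloor$, and $\Delta_k\asymp n^{-1/3}$ for $k<\lfloor s/2\rfloor$.*

*(ii) If $M\in(0,\infty)$ is fixed and $a=n^{-\gamma}$ with $0\le\gamma<(s-1)/(2s+1)$, then*
$$\Delta_k\asymp\begin{cases}a^{-1}n^{-s/(2s+1)},&\gamma<2k/(4k+3),\\ (na^2)^{-1/3},&\gamma>2k/(4k+3).\end{cases}$$

On the class of [CR], the minimax rates of a single estimator for $s=2,3,4,5,\dots$ are therefore
$$n^{-2/5},\quad n^{-3/7},\quad n^{-1/3},\quad n^{-1/3},\quad\dots$$
The rate worsens at $s=4$ because a bound on $f^{(4)}$ leaves the cubic of Example 1 unconstrained.

Each individual function has a finite $M$. So $\hat\theta$ does attain the rate $n^{-s/(2s+1)}$ of [CR] at every fixed $f$, with no matching hypothesis, and it does so uniformly under any fixed bound on the higher jumps. For the accuracy (4), one-sided smoothness thus improves on $n^{-2/5}$.

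Part (ii) shows that ghosts also occur under fixed bounds. For $s\ge4$ and one guess, the accuracy jumps from $n^{2/7-s/(2s+1)}$ to $n^{-1/7}$ as $\gamma$ crosses $2/7$. At $a=xn^{-2/7}$, Theorem 2 gives the limiting error probability
$$\Phi\Big(-\frac{12^{3/4}}{2\sqrt{210}}\;\frac{x^{7/4}}{\sigma M^{3/4}}\Big).$$
This equals $5\%$ at $a\approx3.14\,M^{3/7}(\sigma^2/n)^{2/7}$. If the sign is unknown, a quadratic ghost suffices. The discontinuity then occurs at $\gamma=1/5$, for every $s\ge3$.

## 4.2 Higher derivatives

Let $k=1$, fix $M\in(0,\infty)$, and write $\rho=h^z$ and $\delta_r=h\rho^{p_r}$ with $z>0$. The scale $\delta_r$, $r\ge1$, enters (5) when $z$ falls below
$$z_r=\frac{s-\alpha-\nu_r}{1+\nu_rp_r}.$$
Suppose $s>\alpha+\nu_\alpha$. In the unsigned class $z_1>\dots>z_\alpha>0$, so there are $\alpha$ discontinuities. In the signed class an odd $r<\alpha$ is hidden by $r+1$, since $\nu_r=\nu_{r+1}$. The remaining $z_r$ decrease strictly, which leaves $\lceil\alpha/2\rceil$ discontinuities. Table 1 gives an example.

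Table 1: *The exponent $e$ in $\Delta_1\asymp n^{-e}$ for $\alpha=2$, $s=5$ and $a=n^{-\gamma}$.*

| | $0\le\gamma<5/33$ | $5/33<\gamma<2/9$ | $2/9<\gamma<3/11$ |
|---|---|---|---|
| matching derivatives | $4/11-\gamma$ | $4/11-\gamma$ | $4/11-\gamma$ |
| signed class | $4/11-\gamma$ | $4/11-\gamma$ | $(1-2\gamma)/5$ |
| unsigned class | $4/11-\gamma$ | $5/22-\gamma/2$ | $(1-2\gamma)/5$ |

## 4.3 Concluding remarks

Our results concern accuracy at a fixed confidence level, with $s$, $L$ and $\sigma$ known. When $k\ge2$, $\alpha\ge2$ and $M<\infty$ hold together, Theorem 1 gives $cR_k(cM)\le\Delta_k\le C\min\{R_k(\infty),R_1(CM)\}$, and we have not determined the exact order. We have not studied numerical performance.

# 5 Mathematical appendix

Constants $c,C$ depend only on $s,k,\beta$ and may change from line to line. We use two elementary facts. First, let $p$ be a polynomial of degree less than $s$, let $B$ be an interval of length $d$, and let $x$ lie within $3d$ of $B$. By scaling and equivalence of norms,
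$$|p^{(j)}(x)|\le Cd^{-j-1/2}\|p\|_{L^2(B)}\le Cd^{-j}\sup_B|p|.\tag{11}$$
Secondly, Taylor's formula at $\theta$ gives
$$|D^{(j)}(x)|\le3M\qquad(j>\alpha,\ x\in[0,1]).\tag{12}$$

**Proof of Proposition 1.** On $I_l$ we have $f=g+D\mathbf 1\{l>l_0\}$. Let $g_0$ be $g$ minus its Taylor polynomial of degree $s-1$ at a point of $I_l$. Within $3h$ of $I_l$ we have $|g_0^{(j)}|\le CLh^{s-j}\le Cbh^{-j}$. The projection $\Pi_l$ reproduces polynomials of degree less than $s$, so
$$\hat P_l-g-D\mathbf 1\{l>l_0\}=\Pi_lg_0+\varepsilon\sum_j\xi_{l,j}\phi_{l,j}-g_0.$$
The first two terms form a polynomial whose $L^2(I_l)$ norm is at most $C\varepsilon+\varepsilon|\xi_l|$. Apply (11). ∎

**Proof of Lemma 1.** Consider consecutive points $t<t'$. Put $d=t'-t$ and $q(y)=D^{(\alpha)}(t+dy)$, so that $\sup_{[0,1]}|q|\ge a/2$.

For $j<r$, repeated integration by parts writes $\int_0^1y^jq(y)\,dy$ as a fixed linear combination of the numbers $d^{-i}D^{(\alpha-i)}(t)$ and $d^{-i}D^{(\alpha-i)}(t')$, $1\le i\le r$. By (6), and since $d\le3h$, for $A_0\ge1$ we get
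$$\Big|\int_0^1y^jq(y)\,dy\Big|\le C\tau a\rho\,(h/d)^r=C\tau a\,(\delta_{r-1}/d)^r\le C\tau a/A_0.\tag{13}$$

Suppose that $q$ changes sign fewer than $r$ times in $(0,1)$. Let $p$ be the monic polynomial with a simple zero at each sign change. Then $pq$ has constant sign and $\deg p<r$, so (13) gives $\int_0^1|pq|\le C\tau a/A_0$. On the other hand, by compactness, $\int_0^1|pq|\ge c\sup_{[0,1]}|q|$ for all $q$ of degree less than $s$ and all monic $p$ of degree less than $r$ with zeros in $[0,1]$. These two bounds are incompatible for large $A_0$.

Hence $D^{(\alpha)}$ changes sign at least $r$ times in each gap. In the signed class it is positive at both ends of the gap, so the number of sign changes is even. In either class there are at least $\nu_r$ per gap.

Thus $D^{(\alpha)}$ has $m=k\nu_r$ distinct zeros $x_1,\dots,x_m$ in $(t_0,t_k)$. It is a non-zero polynomial of degree less than $s-\alpha$, so $\alpha+m<s$. Take a point $t_i$ with $|D^{(\alpha)}(t_i)|\ge a/2$. The interpolation remainder formula and (12) give, for some $x\in[t_0,t_k]$,
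$$\frac a2\le\frac{|D^{(\alpha+m)}(x)|}{m!}\prod_{j=1}^m|t_i-x_j|\le3M(t_k-t_0)^m.$$
For $k=1$ the bound $a/2$ was needed at only one of the two points, which proves the last assertion. ∎

**Proof of Theorem 1(ii).**

*Step 1: localisation.* With probability at least $1-\beta/4$ we have $\max_l|\xi_l|\le C\sqrt{\log(1/h)}$. If $|l-l_0|\ge2$, the cells $I_{l\pm1}$ lie on the same side of $I_{l_0}$, and Proposition 1 then gives $T_l\le Cb\sqrt{\log(1/h)}$. By (11), $\sup_{I_{l_0}}|D|\ge cah^\alpha=cb/\rho$, so
$$T_{l_0}\ge cb/\rho-Cb\sqrt{\log(1/h)}.$$
If the constant in (10) is small enough, it follows that $|\hat l-l_0|\le1$.

Choose $\tau$ so that, with probability at least $1-\beta/4$, we have $C_0(1+|\xi_l|)\le\tau/2$ for the six indices with $1\le|l-l_0|\le3$. Put $\eta=\hat D-D$ and $\zeta=g+D/2-\bar P$. On the intersection $E_1$ of these two events, $\theta\in J$ and
$$|\eta^{(j)}|\le\tau bh^{-j}\ \ (j<s),\qquad|\zeta|\le\tau b/2\qquad\text{on }J.\tag{14}$$
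We may assume $\tau\rho\le1/4$. Then on $E_1$ we have $\theta\in\hat S$, and every point of $\hat S$ is a contact point.

*Step 2: the likelihood.* Let $V(t)=|\int_\theta^tD^2|$ and $\omega(d)=\sup_{|x-\theta|\le d}|W(x)-W(\theta)|$. We have $f-\bar P=\zeta+D/2$ to the right of $\theta$ and $f-\bar P=\zeta-D/2$ to the left. Therefore, for $t\in J$,
$$U(t)-U(\theta)=\tfrac12V(t)+\varepsilon\int_\theta^tD\,dW+\mathrm{rem}(t),\tag{15}$$
where on $E_1$, with $d=|t-\theta|\le3h$,
$$|\mathrm{rem}(t)|\le\tau\varepsilon\sqrt{V(t)\,d/h}+\tau^2\varepsilon^2d/h+4\tau\varepsilon^2\omega(d)/\sqrt h.\tag{16}$$
Indeed, the $dx$ part of the remainder has integrand at most $|\eta D|/2+|D\zeta|+|\eta\zeta|$ in modulus. With (14) and the Cauchy–Schwarz inequality this gives the first two terms. Integration by parts gives $|\int_\theta^t\eta\,dW|\le\tau b(1+d/h)\,\omega(d)$, which yields the third.

On each side of $\theta$, the process $\int_\theta^tD\,dW$ is a Brownian motion run at the deterministic time $V(t)$. By the line-crossing formula, for $x>0$,
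$$P\Big(\varepsilon\int_\theta^tD\,dW<-\tfrac14V(t)-x\varepsilon^2\ \text{ for some }t\Big)\le2e^{-x/2}.$$
Also, the law of $\omega(3h)/\sqrt h$ does not depend on $h$. Hence there are a constant $K$ and an event $E\subset E_1$, with $P(E)\ge1-\beta$, on which
$$U(t)-U(\theta)\ge V(t)/8-K\varepsilon^2\qquad(t\in J).$$
Taking $t=\hat\theta$ shows that $\theta\in\hat\Theta$. Since $U(\hat\theta)\le U(\theta)$, every $t\in\hat\Theta$ has $V(t)\le16K\varepsilon^2$. By (11), $a\le C|t-\theta|^{-\alpha-1/2}\sqrt{V(t)}$, so
$$V(t)\le16K\varepsilon^2\quad\Longrightarrow\quad|t-\theta|\le C\delta_\alpha.\tag{17}$$

*Step 3: covering.* Work on $E$. By (17) there is a constant $A\ge A_0$ such that $\hat\Theta$ has diameter at most $A\delta_\alpha$. Let $r$ be the least index for which $k$ closed intervals of length $A\delta_r$ cover $\hat\Theta$. If $r=0$ we are done.

Otherwise, covering greedily from the left by intervals of length $A\delta_{r-1}$ produces points $t_0<\dots<t_k$ of $\hat\Theta$ with gaps exceeding $A\delta_{r-1}$. Lemma 1 gives $\alpha+k\nu_r<s$. This proves $\delta_r\le R_k(\infty)$ and settles the case $M=\infty$.

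If $k=1$, one interval of length $A\delta_r$ covers $\hat\Theta$. If $\alpha=1$, then $r=\alpha$. In both cases $t_k-t_0\le A\delta_r$, and Lemma 1 also gives $a\le CM\delta_r^{k\nu_r}$. Hence $\delta_r\le R_k(CM)$, as required.

For the variant in Remark 1 we still have $\theta\in\hat S$ on $E_1$, and Step 2 is unchanged. Given $t\in\hat\Theta$, take the least $r$ with $|t-\theta|\le A\delta_r$. If $r\ge1$, the last assertion of Lemma 1, applied to $\theta$ and $t$, gives $\delta_r\le R_1(CM)$. ∎

**Proof of Theorem 1(i).** We choose a small constant $\kappa\le1/k$ first and the constant $c$ afterwards. Let $r$ attain the maximum in $R_k(cM)$, and put
$$d=\kappa\delta_r,\qquad t_i=\tfrac12+id\quad(0\le i\le k).$$
Since $kd\le h\le1/20$, these points lie in $[1/4,3/4]$. With $w$ as in Section 2.3, fix a polynomial $q$ such that $q^{(\alpha-r)}=w$, and let
$$Q(x)=ad^\alpha q\big((x-\tfrac12)/d\big).$$
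Its degree is at most $\alpha+k\nu_r<s$.

Let $\pi_i$ be the Taylor polynomial of $Q$ of degree $\alpha-1$ at $t_i$. We have $Q^{(j)}(t_i)=0$ for $\alpha-r\le j<\alpha$. For $j<\alpha-r$,
$$|Q^{(j)}(t_i)|\le Cad^{\alpha-j}\le Cah^{\alpha-j}(d/h)^{r+1}\le C\kappa bh^{-j}.\tag{18}$$
If $h<1/20$, let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. If $h=1/20$, let $\chi=0$. Define
$$g_i(x)=\pi_i(x)\,\chi\Big(\frac{x-t_i}{h}\Big),\qquad D_i=Q-\pi_i,\qquad f_i=g_i+D_i\mathbf 1\{x\ge t_i\}.$$

*The $f_i$ belong to the class.* Either $g_i=0$, or $b=Lh^s$ and (18) gives $|g_i^{(s)}|\le C\kappa L\le L$. The derivatives of $D_i$ of order less than $\alpha$ vanish at $t_i$. The jump $D_i^{(\alpha)}(t_i)=aw^{(r)}(i)$ has the required size and sign, and its modulus is exactly $a$ in the cases named in the theorem. The higher jumps vanish if $r=0$. If $r\ge1$, they are bounded by
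$$Cad^{-k\nu_r}\le C\kappa^{-k\nu_r}cM\le M$$
once $c$ is small enough.

*The $f_i$ are close.* The function $f_i-Q\mathbf 1\{x\ge t_i\}$ vanishes outside $[t_i,t_i+10h]$. By (18) its $L^2$ norm is at most $C\kappa b\sqrt h=C\kappa\varepsilon$. Since $d\le\kappa\delta_\alpha$, we also have
$$\|Q\|_{L^2[t_0,t_k]}\le Cad^{\alpha+1/2}\le C\kappa\varepsilon.$$
So $\|f_i-f_0\|_2\le C\kappa\varepsilon$, and the laws $P_{f_i}$ and $P_{f_0}$ are within $C\kappa$ in total variation.

We finish with the usual pigeonhole extension of the two-point bound. Any $k$ guesses miss at least one of the $k+1$ points $t_i$ by more than $d/3$. Under $P_{f_0}$, some fixed $t_i$ is therefore missed with probability at least $1/(k+1)$. Under $P_{f_i}$ the same event has probability at least $1/(k+1)-C\kappa$, which exceeds $\beta$ for small $\kappa$. Hence $\Delta_k\ge\kappa\delta_r/3$. ∎

**Proof of Theorem 2.** Put $d_*=(12a/M)^{1/2}$. The assumptions give
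$$\frac{a^2d_*^3}{210\,\varepsilon^2}\to\lambda,\qquad d_*\asymp\delta_1=o(h),\qquad M\delta_1^2\asymp a.$$

*Lower bound.* Take $d=d_*$ in Example 1. The jumps of the second and third derivatives have moduli $Md_*/2$ and $M$. As $s\ge4$, both functions belong to the class for large $n$, with kinks of size exactly $a$. Eventually $2u_n<d_*$, so any estimator yields a test between them. The minimax error of such a test is $\Phi(-\|f_0-f_1\|_2/(2\varepsilon))$, which by (8) tends to $\Phi(-\sqrt\lambda/2)$.

*Upper bound.* Fix a small $\beta$, use $\hat\theta$, and let $f=f_n$ be any sequence in the class. Define the deterministic set
$$G=\big\{t:\ |t-\theta|>u_n,\ \ |D(t)|\le2\tau b,\ \ D'(t)\ge a(1-2\tau\rho),\ \ V(t)\le16K\varepsilon^2\big\}.$$
On the event $E$ of the proof of Theorem 1(ii), $|\hat\theta-\theta|>u_n$ implies $\hat\theta\in G$. We may assume that $G$ is not empty.

By (17), $G$ lies within $C\delta_1$ of $\theta$. Suppose two of its points were more than $A_0\delta_0$ apart. Together with $\theta$ they would satisfy the hypotheses of Lemma 1 with $k=2$ and $r=1$. This would give $a\le CM\delta_1^4=o(a)$. So, for large $n$, the diameter of $G$ is at most $A_0\delta_0$.

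Pick $t_n\in G$, and put
$$d=|t_n-\theta|,\qquad m=\tfrac12\{D'(\theta)+D'(t_n)\},\qquad p(y)=\frac{D(\theta+(t_n-\theta)y)}{m\,(t_n-\theta)}.$$
Then $m\ge(1-o(1))a$ and $p(0)=0$. Since $\delta_0=b/a$, we have $|p(1)|\le C\delta_0/u_n\to0$. Also $p'(0)=1+\mu$ and $p'(1)=1-\mu$ for some $|\mu|\le1$. By (12),
$$\sup_{[0,1]}|p^{(4)}|\le3Md^3/m=O(\delta_1)\to0.$$
So $p$ is within $o(1)$ of a cubic in $C^3[0,1]$. A cubic is determined by its values and slopes at $0$ and $1$, whence
$$p(y)=y(1-y)(1-2y)+\mu\,y(1-y)+o(1)\qquad\text{in }C^3[0,1].$$

It follows that $Md^2/m\ge p'''(0)=12+o(1)$, and so $d\ge(1-o(1))d_*$. The two polynomials in the last display are orthogonal on $[0,1]$. Therefore
$$v_n^2:=\frac{V(t_n)}{\varepsilon^2}=\frac{m^2d^3}{\varepsilon^2}\Big(\frac1{210}+\frac{\mu^2}{30}+o(1)\Big)\ge\lambda-o(1).$$

By (11), the integral of $D^2$ over $|x-t_n|\le A_0\delta_0$ is at most $CV(t_n)\delta_0/d=o(\varepsilon^2)$. Hence, uniformly over $t\in G$, we have $V(t)=V(t_n)+o(\varepsilon^2)$ and, by Doob's inequality, $\int_{t_n}^tD\,dW=o_P(\varepsilon)$. Since $\delta_1=o(h)$, the right side of (16) is $o_P(\varepsilon^2)$ uniformly over $G$. On $E\cap\{\hat\theta\in G\}$, equation (15) now gives
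$$0\ge\varepsilon^{-2}\{U(\hat\theta)-U(\theta)\}=v_n^2/2+v_nZ_n+o_P(1),$$
where $Z_n=V(t_n)^{-1/2}\int_\theta^{t_n}D\,dW$ is standard normal. Consequently
$$\limsup_nP_{f_n}\big(|\hat\theta-\theta|>u_n\big)\le\beta+\Phi(-\sqrt\lambda/2).$$
The sequence $f_n$ was arbitrary, and $\beta$ may be taken as small as we wish. ∎
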